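# Optimal sample splitting for compositional regression using Empirical Bayesian neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** An empirical Bayesian neural network spends one part of the sample on learning basis functions and the other on a posterior for their coefficients. We ask how large the first part has to be. For compositional regression functions whose outermost component is the hardest to estimate, we find the answer up to constants. A good basis can be learned polynomially faster than the function itself. As a result, a polynomially small fraction of the data suffices for minimax posterior contraction and for honest credible balls of minimax size. With a smaller fraction, no training method achieves either property, even if it may output an arbitrary Gaussian process prior.

## 1 Introduction

A common explanation for the success of deep learning is that the hidden layers learn a basis suited to the problem. Compositional regression models make this explanation precise. Neural networks estimate compositions of low-dimensional smooth functions at rates that do not depend on the input dimension [2, 3], and recent approximation results remove the logarithmic losses of the earlier theory [5]. Gaussian process priors fixed in advance, on the other hand, can be polynomially suboptimal for such functions, as shown by Giordano, Ray and Schmidt-Hieber [6].

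A learned basis also offers a cheap route to uncertainty quantification: one freezes the hidden layers and performs Bayesian linear regression in the last one [7]. Franssen and Szabó [1] gave frequentist guarantees for this approach. Their Empirical Bayes Deep Neural Network (EBDNN) is trained on one part of the data, and the posterior is computed from the rest. Over Sobolev balls they prove near minimax contraction, and coverage after inflation by a factor of order $\log^3 n$. For posteriors over all layers, Ohn [8] has since obtained honest and adaptive credible balls at typical Hölder and compositional functions.

The method of [1] allows parts of unequal size, but its analysis uses two halves. It bounds the distance from the regression function to the span of the basis by the error of the trained network. An argument of this kind can give the minimax rate only if the network is trained on a fixed fraction of the data. Yet the network is just one element of the span, and the second step discards its output weights. This raises the question that we study: *how much data does it take to learn the basis, as opposed to the function?*

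Suppose that the outermost function of the composition is $\beta$-smooth in $t$ variables, and let $\gamma$ be the largest ratio of dimension to smoothness among the inner functions. Under Assumption 2.3 below, $m$ observations determine the function to accuracy $m^{-\beta/(2\beta+t)}$. We show that they determine a basis to accuracy
$$
m^{-\beta/(2\beta+t_*)},\qquad t_*=\frac{t+\gamma}{2}<t .
$$
Out of $n$ observations, a first part of order $n^{(2\beta+t_*)/(2\beta+t)}$ is then necessary and sufficient for optimal contraction and uncertainty quantification. The composition may have any fixed depth, and the bounds contain no logarithmic factors.

To our knowledge this rate is new. The closest lower bound is that of [6], whose authors note that it does not cover features learned in a first stage. The theory of multitask representation learning [9, 10] concerns transfer between different regression functions. In index models, features can be recovered faster than the function under nondegeneracy conditions on the link [11, 12]. We impose no such condition, and our inner functions are nonparametric and need not be identifiable.

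Several of our tools are classical. Approximation by a library of linear spaces goes back to Temlyakov [13]. Our training criterion is a U-statistic for a quadratic functional [14], related to kernel alignment [17]. The cost of comparing many chi-square statistics is familiar from [15], and the lower bound uses Ingster's second moment method [16]. The main new ingredients are a multiscale library for compositions, whose large blocks have few candidates, and a lower bound that holds for every data-dependent subspace.

Section 2 states the results, Section 3 gives examples and Section 4 discusses limitations. The theorems are proved in Appendix A. They rest on the library built in Appendix B, the selection rule analysed in Appendix C and the lower bounds of Appendix D.

## 2 Main results

We observe independent pairs $(X_i,Y_i)$ with
$$
Y_i=f_0(X_i)+Z_i,\qquad X_i\sim U([0,1]^d),\quad Z_i\sim N(0,\sigma^2),\qquad i=1,\dots,n,
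$$
where the noise is independent of the design and $\sigma>0$ is known. The first $m\le n/2$ pairs form $\mathbb D_1$, and the remaining $n_2=n-m$ form $\mathbb D_2$.

We write $\|\cdot\|_2$ and $\operatorname{dist}$ for the norm and distance of $L^2([0,1]^d)$, and $|\cdot|$ for the Euclidean norm. Constants, including those hidden in $\lesssim$ and $\asymp$, may depend on $\sigma$ and on the parameters of the function class. All procedures are assumed measurable.

### 2.1 EBDNN priors and learned widths

An *EBDNN prior* is the law of $\sum_{j\le k}w_j\hat\phi_j$, where the weights $w_j$ are i.i.d. and the $\hat\phi_j$ are the nodes in the last hidden layer of a ReLU network computed from $\mathbb D_1$. The posterior $\hat\Pi(\cdot\mid\mathbb D_2)$ uses the likelihood of $\mathbb D_2$. With $\hat f$ the posterior mean and $\alpha\in(0,1)$ fixed, the credible ball is
$$
C_\alpha=\{f:\|f-\hat f\|_2\le r_\alpha\},\qquad \hat\Pi(C_\alpha\mid\mathbb D_2)=1-\alpha .
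$$
The following quantity measures the best that the first step can do.

**Definition 2.1.** The *learned width* of a class $\mathcal F$ is
$$
W(m,k)=\inf_{\hat V}\sup_{f_0\in\mathcal F}\big(\mathbb E_{f_0}\operatorname{dist}(f_0,\hat V)^2\big)^{1/2}.
$$
The infimum runs over linear spaces $\hat V\subset L^2$ of dimension at most $k$, computed from $m$ observations and independent randomization.

For $m=0$ this is a randomized Kolmogorov width. For every $k\ge1$ it is at most the minimax estimation error.

### 2.2 Assumptions on the regression function

Let $C_t^\beta(M)$ be the Hölder ball on $\mathbb R^t$. Its members have all partial derivatives of order less than $\beta$ bounded by $M$, and those of order $\lceil\beta\rceil-1$ are Hölder with exponent $\beta-\lceil\beta\rceil+1$ and constant $M$.

**Definition 2.2.** Fix $q\ge2$, $M>0$ and pairs $(\beta_v,t_v)$, $v=1,\dots,q$. For $g_v\in C_{t_v}^{\beta_v}(M)$ and $B_v\in[-1,1]^{t_v\times(d+v-1)}$, define recursively
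$$
z_v(x)=B_v\big(x,h_1(x),\dots,h_{v-1}(x)\big),\qquad h_v(x)=g_v(z_v(x)).
$$
We write $F(g,B)=h_q$ and let $\mathcal F$ be the class of all such functions.

Put $\beta=\beta_q$, $t=t_q$ and $\gamma=\max_{v<q}t_v/\beta_v$. Let $\beta'$ be the smoothness of an inner function attaining this maximum.

**Assumption 2.3.** The following conditions hold throughout.

- The outermost function is the hardest: $\beta_v\ge\beta$ for all $v$, and $\gamma\le t/\beta$.
- Its smoothness satisfies $\beta>\max(1,t/2)$.
- Every component has fewer variables than the input: $\max_v t_v<d$.

The first condition holds in particular when all components have the same smoothness and dimension. We use the notation
$$
\varepsilon_n=n^{-\frac{\beta}{2\beta+t}},\qquad t_*=\frac{t+\gamma}2,\qquad K_m=m^{\frac1{2\beta+t_*}},\qquad \rho_m=K_m^{-\beta},\qquad \bar k_m=K_m^{\,t+1/\beta'} .
$$
Here $\varepsilon_n$ is the minimax estimation rate of $\mathcal F$. Since $\gamma<t$, the rate $\rho_m$ is polynomially faster than $\varepsilon_m$.

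### 2.3 Accuracy of the learned basis

**Theorem 2.4.** There is $c_*>0$ such that, for all large $m$ and uniformly in $1\le k\le c_*\bar k_m$,
$$
W(m,k)\asymp\min\big\{\varepsilon_m,\ \max(k^{-\beta/t},\rho_m)\big\}.
$$

The proof is in Section A.1. The formula has three regimes.

- For $k\le m^{t/(2\beta+t)}$, no basis improves in order on a single well estimated function.
- For $m^{t/(2\beta+t)}\le k\le K_m^t$, the error is $k^{-\beta/t}$. This is the approximation rate for the outer function alone.
- For $K_m^t\le k\le c_*\bar k_m$, more nodes bring no improvement, and the error stays at $\rho_m$.

The gain therefore requires a last layer wider than one would choose for estimating $f_0$ from $\mathbb D_1$.

To see where $t_*$ comes from, consider the accuracy $K^{-\beta}$. It calls for $k\asymp K^t$ basis functions of bandwidth $1/K$. Locating the inner functions to within that bandwidth leaves $e^L$ candidates, with $L\asymp K^\gamma$. Choosing among $e^L$ spaces of dimension $k$ costs $\sqrt{kL}/m=K^{t_*}/m$ in squared error, whereas estimating the coefficients would cost $k/m$.

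This count is only a heuristic, because an error of $1/K$ in the inner functions is far larger than $K^{-\beta}$. Appendix B shows how to correct that error with additional blocks of basis functions, without increasing the order of the cost.

### 2.4 Uncertainty quantification with an unequal split

**Theorem 2.5.** Suppose that $n^{c}\le m\le n/2$ for some $c>0$, and put $\delta_n=\max(\varepsilon_n,\rho_m)$. There are a constant $C$ and an EBDNN prior, with $O(n\delta_n^2)$ basis functions and standard normal weights, such that
$$
\sup_{f_0\in\mathcal F}\mathbb E_{f_0}\hat\Pi\big(\|f-f_0\|_2>C\delta_n\mid\mathbb D_2\big)\to0,
\qquad
\inf_{f_0\in\mathcal F}\mathbb P_{f_0}\big(f_0\in C_\alpha,\ r_\alpha\le C\delta_n\big)\to1 .
$$

The proof is in Section A.2. The basis need not be nearly orthogonal, and the ball is not inflated. To avoid inflation we add some fixed nodes to the last layer. This is a form of undersmoothing [18], and is related to the Gaussian perturbation in [8].

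The next theorem shows that the term $\rho_m$ cannot be removed. It places no restriction on how the prior is learned.

**Theorem 2.6.** Suppose that $m\le n$ and $n\rho_m^2=o(\bar k_m)$. Let a prior $\hat\Pi$ be computed from $m$ observations, and let $\mathbb D_2$ consist of at most $n$ further observations. Assume that $\hat\Pi$ is either

1. supported on a data-dependent linear space of dimension at most $c_*\bar k_m$, or
2. a Gaussian process with continuous paths and arbitrary data-dependent mean and covariance.

Then, for a constant $c>0$ not depending on the prior,
$$
\inf_{f_0\in\mathcal F}\mathbb E_{f_0}\hat\Pi\big(\|f-f_0\|_2\le c\rho_m\mid\mathbb D_2\big)\to0 .
$$

The proof is in Section A.3. The second case includes Gaussian last layers of any width.

The rates $\rho_m$ and $\varepsilon_n$ meet at
$$
m_n=n^{\frac{2\beta+t_*}{2\beta+t}}=n^{1-\frac{t-\gamma}{2(2\beta+t)}} .
$$
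The condition $n\rho_m^2=o(\bar k_m)$ means that $m\gg n^{(2\beta+t_*)/(2\beta+t+1/\beta')}$, so it extends polynomially below $m_n$. Throughout this range, $\max(\varepsilon_n,\rho_m)$ is the optimal contraction rate for the priors of Theorem 2.6.

**Corollary 2.7.** Let $m=m(n)\le n/2$. Consider priors learned from $\mathbb D_1$ that are Gaussian as in Theorem 2.6, or are supported on spaces of dimension $O(n\varepsilon_n^2)$. The following statements are equivalent.

(a) $\liminf m/m_n>0$.

(b) For some such priors, $\sup_{f_0\in\mathcal F}\mathbb E_{f_0}\hat\Pi(\|f-f_0\|_2>M_n\varepsilon_n\mid\mathbb D_2)\to0$ whenever $M_n\to\infty$.

(c) For some such priors, there are sets $\hat C$ of posterior mass at least $1-\alpha$ and a constant $A$ with
$$
\liminf_n\inf_{f_0\in\mathcal F}\mathbb P_{f_0}\big(f_0\in\hat C,\ \operatorname{diam}\hat C\le A\varepsilon_n\big)>0 .
$$

Statement (c) allows any centring and any inflation, so neither can compensate for a first sample that is too small.

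## 3 Examples

**Additive models with an unknown link.** Let $f_0(x)=g(\sum_{v\le d}g_v(x_v))$, where $d\ge2$ and all functions are $\beta$-smooth with $\beta>1$, as in [4]. Then $t=1$, $\gamma=1/\beta$ and
$$
m_n=n^{1-\frac{\beta-1}{2\beta(2\beta+1)}} .
$$
For $\beta=2$ this is $n^{19/20}$. Our least favourable functions have the form $g(x_1+u(x_d))$. Hence the lower bounds hold within this submodel, provided $M$ is large enough to allow $g_1(x_1)=x_1$ on $[0,1]$. As $\beta\downarrow1$, the exponent of $m_n$ tends to one.

**Homogeneous compositions.** If all components have smoothness $\beta$ and dimension $t$, as in the hierarchical models of [3], then $t_*=t(\beta+1)/(2\beta)$. For $\beta=2$ and $t=3$ we get $m_n=n^{25/28}$, for every $q\ge2$ and $d\ge4$.

**Very smooth inner functions.** As $\gamma\downarrow0$, the exponent of $\rho_m$ tends to that of $m^{-2\beta/(4\beta+t)}$. This is the minimax rate for detecting a $\beta$-smooth signal in $t$ variables [16].

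## 4 Discussion

With $k=n^{t/(2\beta+t)}$ and $L=n^{\gamma/(2\beta+t)}$, the critical split obeys a square root law,
$$
m_n/n=\sqrt{L/k}.
$$
At this split every estimator based on $\mathbb D_1$ is polynomially suboptimal, although the basis learned from $\mathbb D_1$ is already optimal. The prediction error of a network can thus misjudge the quality of its last layer by a polynomial factor.

The results are statistical rather than computational. Our first step searches a finite but very large family of networks, using the parameters of $\mathcal F$ and the design distribution. We do not show that least squares or gradient descent attains $\rho_m$. We also leave open the learned width for $k\gg\bar k_m$ and the cases excluded by Assumption 2.3.

## A Proof of the main results

### A.1 Proof of Theorem 2.4

Lemmas D.1 and D.2 give
$$
W(m,k)\gtrsim\max\{\rho_m,\min(\varepsilon_m,k^{-\beta/t})\}.
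$$
Since $\rho_m\le\varepsilon_m$, this is the asserted lower bound.

By (B.1) and the entropy bound for Hölder balls, $\mathcal F$ has sup-norm entropy $O(\delta^{-t/\beta})$ at scale $\delta$. In Gaussian regression, a uniformly bounded class with this entropy admits an estimator with mean squared $L^2$ error $O(\varepsilon_m^2)$ [19]. Taking its span gives $W(m,k)\lesssim\varepsilon_m$, which settles the case of bounded $k$.

For large $k$, let $K$ be the largest power of two such that $K\le K_m$ and $CK^t\le k$, with $C$ from Lemma B.1. The vector $\hat\phi$ of Lemma C.1 then has at most $k$ entries. Outside an event of probability at most $K^{-2\beta}$, its span is within $O(K^{-\beta})$ of $f_0$. On that event the distance is at most $M$. Hence
$$
W(m,k)\lesssim K^{-\beta}\asymp\max(k^{-\beta/t},\rho_m).\qquad\square
$$

### A.2 Proof of Theorem 2.5

Let $K$ be the largest power of two not exceeding $\min(K_m,n^{1/(2\beta+t)})$, and put $\varepsilon=K^{-\beta}\asymp\delta_n$. Take $\hat\phi$ from Lemma C.1. Its length $\hat k$ satisfies $\hat k\lesssim K^t\le n\varepsilon^2$. We condition on $\mathbb D_1$ and work on the event of that lemma, whose probability tends to one. All bounds below are uniform on this event and in $f_0$.

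**The prior.** Put $k_0=\hat k+\lceil 8C_1n_2\varepsilon^2/\sigma^2\rceil$ and define the orthonormal ReLU nodes
$$
e_j(x)=\sqrt{3k_0}\,\big(1-|2k_0x_1-2j+1|\big)_+,\qquad j=1,\dots,k_0 .
$$
Let $\phi=(\hat\phi/\varepsilon,e_1,\dots,e_{k_0})$, a vector of length $k\asymp n\varepsilon^2$. We use the nodes $\sigma\phi/\sqrt{n_2}$ with standard normal weights. Equivalently, $f=\theta\cdot\phi$ with $\theta\sim N(0,\sigma^2I/n_2)$.

Write $P$ for expectation and $P_{n_2}$ for the average over $\mathbb D_2$. Set
$$
\Sigma=P\phi\phi^T,\qquad \psi=(I+\Sigma)^{-1/2}\phi,\qquad \Lambda=P\psi\psi^T,\qquad G=I+(P_{n_2}-P)\psi\psi^T .
$$
Then $0\le\Lambda\le I$, and $\kappa=\sup_x|\psi(x)|^2\lesssim\varepsilon^{-2}+n\varepsilon^2=o(n/\log n)$. The matrix Bernstein inequality [20] gives
$$
\|G-I\|_{\rm op}=O_P\big(\sqrt{\kappa\log k/n}+\kappa\log k/n\big)=o_P(1).
$$

The operator $\sum_j\phi_j\otimes\phi_j$ fixes every function in the span of the $e_j$ that is orthogonal to all entries of $\hat\phi$. Therefore $\Sigma$ has eigenvalue $1$ with multiplicity at least $k_0-\hat k$, and $\Lambda$ has eigenvalue $1/2$ with the same multiplicity. It follows that
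$$
\frac{\sigma^2}{n_2}\operatorname{tr}(\Lambda-\Lambda^2)\ge2C_1\varepsilon^2. \tag{A.1}
$$

**The posterior.** Let $\theta^*$ minimize $\|f_0-\theta\cdot\phi\|_2^2+|\theta|^2$, and put $b=f_0-\theta^*\cdot\phi$. Lemma C.1 gives $\|b\|_2^2\le C_1\varepsilon^2$, and the normal equations read $P(b\phi)=\theta^*$. By conjugacy, a posterior draw is $\hat f+\zeta\cdot\psi$ with $\zeta\sim N(0,\sigma^2G^{-1}/n_2)$, where
$$
\hat f-f_0=-b+(\zeta_1+\zeta_2)\cdot\psi,\qquad \zeta_1=G^{-1}(P_{n_2}-P)(b\psi),\qquad \zeta_2=G^{-1}P_{n_2}(Z\psi).
$$

Since $\mathbb E|(P_{n_2}-P)(b\psi)|^2\le\kappa\|b\|_2^2/n_2$, we have $\|\zeta_1\cdot\psi\|_2=o_P(\varepsilon)$.

Given the design, $\zeta_2$ is centred Gaussian with covariance
$$
\frac{\sigma^2}{n_2}G^{-1}(\Lambda+G-I)G^{-1}=\frac{\sigma^2}{n_2}\big(\Lambda+o_P(1)\big),
$$
the remainder being in operator norm. As $|P(b\psi)|\le\|b\|_2$, the cross term satisfies $\langle b,\zeta_2\cdot\psi\rangle=O_P(\varepsilon/\sqrt n)=o_P(\varepsilon^2)$.

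For any vector $u$ we have $\|u\cdot\psi\|_2^2=u^T\Lambda u$. At $u=\zeta$ and at $u=\zeta_2$, this quadratic form has conditional standard deviation $O_P(\sqrt k/n)=o_P(\varepsilon^2)$. Chebyshev's inequality yields
$$
r_\alpha^2=\frac{\sigma^2}{n_2}\operatorname{tr}\Lambda+o_P(\varepsilon^2),\qquad
\|\hat f-f_0\|_2^2=\frac{\sigma^2}{n_2}\operatorname{tr}\Lambda^2+\|b\|_2^2+o_P(\varepsilon^2).
$$
By (A.1), the first quantity exceeds the second with probability tending to one. Since $\operatorname{tr}\Lambda\le k$, both are at most a constant times $\varepsilon^2$ with probability tending to one. The same holds for $\|\zeta\cdot\psi\|_2^2$, which gives the contraction statement. $\square$

### A.3 Proof of Theorem 2.6

Draw $f_0$ from the distribution of Lemma D.1, and let $\tilde f$ be a posterior draw. It suffices to show that $\|\tilde f-f_0\|_2>c_0\rho_m/2$ with probability tending to one. In the first case this is immediate from the lemma.

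In the Gaussian case, let $X$, $Y$ and $Z$ be the design, response and noise vectors of $\mathbb D_2$. The posterior mean is affine in $Y$, and the posterior covariance does not depend on $Y$. We may therefore write
$$
\tilde f=\mu+TY,
$$
where the function $\mu$ and the linear map $T$ depend only on $\mathbb D_1$, $X$ and independent randomization.

Put $k=\lfloor c_*\bar k_m\rfloor-1$. Let $V$ be spanned by $\mu$ and the first $k$ left singular vectors of $T$, and let $\varsigma$ be the $(k+1)$th singular value. If $T$ has rank at most $k$, use its whole range and put $\varsigma=0$. By Lemma D.1, $\operatorname{dist}(f_0,V)\ge c_0\rho_m$ with probability tending to one. We work on this event, condition on everything except $Z$, and put $\delta=c_0/(4C_0)$.

Suppose first that $\varsigma\sqrt n>\delta$. Projecting on the first $k$ singular vectors and applying Anderson's inequality gives
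$$
\mathbb P\big(\|\tilde f-f_0\|_2\le c_0\rho_m\big)\le\mathbb P\Big(\chi_k^2\le\frac{c_0^2\,n\rho_m^2}{\sigma^2\delta^2}\Big).
$$
This tends to zero because $n\rho_m^2=o(k)$.

Suppose instead that $\varsigma\sqrt n\le\delta$. Let $e$ be the unit vector along the component of $f_0$ orthogonal to $V$. Then $|T^*e|\le\varsigma$ and $|f_0(X)|\le C_0\sqrt n\rho_m$, so
$$
\|\tilde f-f_0\|_2\ge\langle e,f_0-\tilde f\rangle\ge\tfrac34c_0\rho_m-|\langle T^*e,Z\rangle| .
$$
The last term is $O_P(n^{-1/2})=o_P(\rho_m)$. $\square$

### A.4 Proof of Corollary 2.7

Under (a) we have $\rho_m\lesssim\varepsilon_n$, so Theorem 2.5 gives (b) and (c).

If (a) fails, pass to a subsequence on which $m/m_n\to0$, and put $m'=\max(m,\lceil m_n/\log n\rceil)$. Then $\varepsilon_n=o(\rho_{m'})$ and $n\rho_{m'}^2=o(\bar k_{m'})$. Give the first step $m'-m$ additional independent observations, which it ignores. Theorem 2.6 then applies with $m'$ and contradicts (b).

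On the event in (c), the ball of radius $A\varepsilon_n$ around $f_0$ has posterior mass at least $1-\alpha$. Thus Theorem 2.6 also contradicts (c). $\square$

## B Approximation of compositions by a multiscale library

By a *ReLU node* we mean the positive part of the output of a ReLU network. Any finite collection of ReLU nodes is the last hidden layer of a single network, obtained by placing the networks in parallel.

**Lemma B.1.** There are constants $C,\eta>0$ with the following property. For all large $K=2^J$ there exist finite sets $\mathcal L_1,\dots,\mathcal L_R$, with $R\le J+1$, and numbers $k_r,L_r$. The elements of $\mathcal L_r$ are vectors of $k_r$ ReLU nodes. With $\mathcal L=\mathcal L_1\times\dots\times\mathcal L_R$:

1. $\sum_rk_r\le CK^t$ and $\sum_r\sqrt{k_rL_r}\le CK^{t_*}$.
2. $\max\{K^\gamma,\log(|\mathcal L_1|\cdots|\mathcal L_r|)\}\le L_r\le CK^{t_*-\eta}$ for every $r$.
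3. $\sup_x|\phi(x)|\le C$ for every $\phi\in\mathcal L$.
4. For every $f\in\mathcal F$ there are $\phi\in\mathcal L$ and $w$ with $|w|\le C$ and $\|f-w\cdot\phi\|_\infty\le CK^{-\beta}$.

*Proof.* **Step 1: smoothing and nets.** The arguments $z_v(x)$ lie in fixed cubes. Multiply each $g_v$ by a smooth cutoff equal to one on its cube, and extend periodically. This leaves $f$ unchanged, so we may assume that $g_v$ belongs to a fixed ball $\mathcal G_v$ of periodic $\beta_v$-Hölder functions.

Whenever $g,g',B,B'$ and the gradients of $g$ are bounded by a constant, induction on $v$ gives
$$
\|F(g',B')-F(g,B)\|_\infty\lesssim\max_v\|g'_v-g_v\|_\infty+\max_v|B'_v-B_v|. \tag{B.1}
$$

We use two standard facts about Hölder balls [21, Chapter 4]. First, for $T\ge1$, convolution with a suitable band-limited kernel gives a linear map $u\mapsto u^{[T]}$ into the trigonometric polynomials of degree at most $T$. For $g\in\mathcal G_v$ and bounded periodic $u$, it satisfies
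$$
\|g-g^{[T]}\|_\infty\lesssim T^{-\beta_v},\qquad
\|\nabla g-\nabla g^{[T]}\|_\infty\lesssim T^{1-\beta_v},\qquad
\|\nabla u^{[T]}\|_\infty\lesssim T\|u\|_\infty .
$$
Second, $\mathcal G_v$ contains a sup-norm $T^{-\beta_v}$-net of log-cardinality $O(T^{t_v})$. If $\tilde g$ is a net point approximating $g$, the last two inequalities give $\|\nabla g-\nabla\tilde g\|_\infty\lesssim T^{1-\beta_v}$.

Put $a=t/\gamma\ge\beta$. For real $l\ge0$ define
$$
T_q(l)=2^l,\qquad T_v(l)=2^{la/\beta_v}\quad(v<q).
$$
By Assumption 2.3, $T_v(l)^{t_v}\le2^{lt}$ and $T_v(l)^{1-\beta_v}\le2^{-l(\beta-1)}$ for all $v$.

Call $(g',B')$ *$j$-close* to $(g,B)$ if
$$
\max_{v<q}\|g'_v-g_v\|_\infty+\max_{v\le q}|B'_v-B_v|\lesssim2^{-ja},\qquad
\max_{v\le q}\|\nabla g'_v-\nabla g_v\|_\infty\lesssim2^{-j(\beta-1)} .
$$
The nets at $T=T_v(j)$, together with a grid for $B$, form a set $\mathcal N_j$ with $\log|\mathcal N_j|\lesssim2^{jt}$. Every $(g,B)$ has a $j$-close point in $\mathcal N_j$.

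**Step 2: stability.** Let $A_v(x)$ be the derivative of the output with respect to the value of $h_v$. Explicitly,
$$
A_q=1,\qquad A_v=\sum_{w>v}A_w\,\nabla g_w(z_w)\cdot(B_w)_{\cdot,d+v}.
$$
If $(g',B')$ is $j$-close to $(g,B)$, then
$$
\|z'_v-z_v\|_\infty\lesssim2^{-ja},\qquad \|A'_v-A_v\|_\infty\lesssim2^{-j(\beta-1)},\qquad \|A'_v\|_\infty\lesssim1 . \tag{B.2}
$$
The first bound follows by forward induction. For the others, note that $\nabla g_w$ is Hölder with exponent $\min(\beta-1,1)$, and that $a\min(\beta-1,1)\ge\beta-1$. Hence $|\nabla g'_w(z'_w)-\nabla g_w(z_w)|\lesssim2^{-j(\beta-1)}$, and backward induction applies.

**Step 3: linearizing one level.** Fix $f=F(g,B)$ and define
$$
g_{v,l}=g_v^{[T_v(l)]},\qquad f_l=F\big((g_{v,l})_v,B\big),\qquad \pi_{v,l}=g_{v,l}-g_{v,l-1}.
$$
By (B.1), $\|f-f_J\|_\infty\lesssim K^{-\beta}$. The polynomial $\pi_{v,l}$ lies in a fixed space of dimension $O(2^{lt})$. For all $v$,
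$$
\|\pi_{v,l}\|_\infty\lesssim2^{-l\beta},\qquad \|\nabla\pi_{v,l}\|_\infty\lesssim2^{-l(\beta-1)},
$$
and for $v<q$ we also have $\|\pi_{v,l}\|_\infty\lesssim2^{-la}$.

Let the superscript $\lambda$ refer to the composition with components $g_{v,l-1}+\lambda\pi_{v,l}$. The chain rule gives
$$
f_l-f_{l-1}=\int_0^1\sum_vA_v^\lambda\,\pi_{v,l}(z_v^\lambda)\,d\lambda .
$$
For $0\le j\le l$, each of these compositions is $j$-close to $(g,B)$. Let $\tilde A_v$ and $\tilde z_v$ belong to a $j$-close point of $\mathcal N_j$. Using (B.2) and $A_q^\lambda=\tilde A_q=1$, we obtain
$$
\Big\|f_l-f_{l-1}-\sum_v\tilde A_v\,\pi_{v,l}(\tilde z_v)\Big\|_\infty
\lesssim2^{-l(\beta-1)-ja}+2^{-la-j(\beta-1)}
\lesssim2^{-l(\beta-1)-ja}. \tag{B.3}
$$
The last step uses $j\le l$ and $a>\beta-1$. The approximant in (B.3) is linear in the Fourier coefficients of the $\pi_{v,l}$.

**Step 4: the blocks.** Fix $\tau$ with $(\beta-1)/a<\tau<1$, and put
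$$
j(l)=J/a+\tau(J-l).
$$
Thus higher frequencies use coarser nets. The solution of $j(l)=l$ is $l_0=J(1/a+\tau)/(1+\tau)$, which lies in $(J/a,J)$. For $l_0<l\le J$ we have $j(l)<l_0<l$.

For each integer $l\in(l_0,J]$ we form a block with one candidate vector for each point of $\mathcal N_{j(l)}$. Its entries are
$$
2^{-l(\beta+t/2)/2}\,\tilde A_v(x)\,e(\tilde z_v(x)),\qquad v=1,\dots,q,
$$
where $e$ runs over the real orthonormal trigonometric basis of degree at most $T_v(l)$. This vector has $O(2^{lt})$ entries, and its squared Euclidean norm is $O(2^{-l(\beta-t/2)})$ at every $x$. By Parseval's identity, the weights representing the approximant in (B.3) also have squared norm $O(2^{-l(\beta-t/2)})$. Both bounds are summable in $l$, because $\beta>t/2$.

In one further block each candidate is a single bounded function. These functions form an $O(K^{-\beta})$-net of all possible $f_{\lfloor l_0\rfloor}$. By (B.1) and a volume bound in dimension $O(2^{l_0t})$, its log-cardinality is $O(J2^{l_0t})$. This block is used with weight one.

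Now telescope from $f_{\lfloor l_0\rfloor}$ to $f_J$. The errors (B.3) add up to at most a constant times
$$
\sum_{l\le J}2^{-l(\beta-1)-j(l)a}=K^{-\beta}\sum_{l\le J}2^{-(\tau a-\beta+1)(J-l)}\lesssim K^{-\beta}.
$$
This proves properties 3 and 4.

**Step 5: counting.** Order the blocks by decreasing $l$, with the single-function block last. The log-cardinalities are bounded by a geometrically increasing sequence. We may therefore take $L_r=C2^{j(l)t}$ for the block at level $l$, and $L_R=CJ2^{l_0t}$. With $C\ge1$, all these numbers are at least $2^{Jt/a}=K^\gamma$.

At level $l$,
$$
\sqrt{k_rL_r}\lesssim2^{(l+j(l))t/2}=K^{t_*}\,2^{-(1-\tau)(J-l)t/2}.
$$
Evaluating the last equality at $l=l_0$ gives $2^{l_0t}=K^{t_*-2\eta}$, where
$$
\eta=\frac{(1-\tau)(t-\gamma)}{4(1+\tau)}>0 .
$$
Properties 1 and 2 follow.

**Step 6: passing to ReLU nodes.** All entries are continuous on $[0,1]^d$. Replace each by a ReLU network $\chi$ within uniform distance $K^{-\beta-t}$, and then by the two nodes $\chi_+$ and $(-\chi)_+$. This doubles the $k_r$ and changes only the constants. $\square$

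## C Selecting a basis from the library

Put $\varepsilon=K^{-\beta}$. For a vector $\phi$ of bounded functions with Gram matrix $\Sigma_\phi$, define
$$
H_\phi(x,x')=\phi(x)^T(\Sigma_\phi+\varepsilon^2I)^{-1}\phi(x').
$$
As an operator on $L^2$, this kernel equals $I-\varepsilon^2(S_\phi+\varepsilon^2I)^{-1}$, where $S_\phi=\sum_j\phi_j\otimes\phi_j$. Consequently
$$
\Delta(\phi,f)^2:=\min_w\big\{\|f-w\cdot\phi\|_2^2+\varepsilon^2|w|^2\big\}=\langle f,(I-H_\phi)f\rangle,
$$
and the minimizer satisfies $w\cdot\phi=H_\phi f$. In particular, $\Delta(\phi,\cdot)$ is a seminorm dominated by $\|\cdot\|_2$.

Let $\bar Y_i$ be $Y_i$ clipped to $[-\log K,\log K]$. We choose $\hat\phi\in\mathcal L$ to maximize
$$
U(\phi)=\frac1{m(m-1)}\sum_{i\ne j\le m}\bar Y_i\bar Y_j\,H_\phi(X_i,X_j).
$$

We need the following inequality for U-statistics ([22]; see also [21, Theorem 3.4.8]). Let $h$ be a bounded symmetric kernel whose conditional mean given either argument vanishes. For a universal $C$ and all $y>0$, with probability at least $1-Ce^{-y}$, the average of $h$ over distinct pairs of $m$ i.i.d. observations is in absolute value at most
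$$
C\Big(\|h\|_{L^2}\frac{\sqrt y}m+\|h\|_{\rm op}\frac ym+\sup_z\|h(z,\cdot)\|_{L^2}\Big(\frac ym\Big)^{3/2}+\|h\|_\infty\Big(\frac ym\Big)^2\Big). \tag{C.1}
$$

**Lemma C.1.** There is $C_1>0$ such that, for all large $K=2^J$, all $m\ge K^{2\beta+t_*}$ and all $f_0\in\mathcal F$,
$$
\mathbb P_{f_0}\big(\Delta(\hat\phi,f_0)^2\le C_1\varepsilon^2\big)\ge1-\varepsilon^2 .
$$

*Proof.* Put $\bar f(x)=\mathbb E(\bar Y\mid X=x)$. Gaussian tails give $\|\bar f-f_0\|_\infty\le\varepsilon$ for large $K$. It therefore suffices to bound $\Delta_{\hat\phi}$, where $\Delta_\phi=\Delta(\phi,\bar f)$. By Lemma B.1, some $\phi^*\in\mathcal L$ has $\Delta_{\phi^*}\lesssim\varepsilon$, and
$$
L_r/m\lesssim K^{-\eta}\varepsilon^2\qquad\text{for all }r. \tag{C.2}
$$

Let $b_\phi=\bar f-H_\phi\bar f$, and let $P_m$ be the average over $\mathbb D_1$. Hoeffding's decomposition gives
$$
U(\phi)=\|\bar f\|_2^2+2(P_m-P)(\bar Y\bar f)-\Delta_\phi^2-2(P_m-P)(\bar Yb_\phi)+U^\circ(H_\phi). \tag{C.3}
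$$
Here $U^\circ(D)$ is the U-statistic of the doubly centred version of the kernel $\bar y\bar y'D(x,x')$, and it is linear in $D$. The first two terms of (C.3) do not depend on $\phi$.

**The linear term.** We have $\|b_\phi\|_2\le\Delta_\phi$. The ridge weights have norm at most $\Delta_\phi/\varepsilon$, so property 3 of Lemma B.1 gives $\|b_\phi\|_\infty\lesssim1+\Delta_\phi/\varepsilon$. Also $\mathbb E(\bar Y^2\mid X)\le M^2+\sigma^2$.

Apply Bernstein's inequality at level $2L_R$, take a union bound over $\mathcal L$, and use (C.2). With probability at least $1-2e^{-L_R}$, all $\phi\in\mathcal L$ satisfy
$$
|(P_m-P)(\bar Yb_\phi)|\lesssim\Delta_\phi\sqrt{\frac{L_R}m}+\log K\Big(1+\frac{\Delta_\phi}\varepsilon\Big)\frac{L_R}m=o(1)\,(\Delta_\phi^2+\varepsilon^2). \tag{C.4}
$$

**The degenerate term.** Let $H^{(r)}$ be the kernel built from the first $r$ blocks of $\phi$, with $H^{(0)}=0$. Put $D_r=H^{(r)}-H^{(r-1)}$, so that $H_\phi=\sum_rD_r$. Adding a block increases $S_\phi$ by a positive operator of rank at most $k_r$. The resolvent formula for $H_\phi$ therefore gives
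$$
0\le D_r\le I,\qquad\operatorname{rank}D_r\le k_r .
$$
Since $D_r$ depends only on the first $r$ blocks, it takes at most $e^{L_r}$ values.

By property 3 of Lemma B.1,
$$
|H^{(r)}(x,x')|\lesssim\varepsilon^{-2},\qquad \int H^{(r)}(x,x')^2\,dx'\le H^{(r)}(x,x)\lesssim\varepsilon^{-2}.
$$
Double centring increases each norm in (C.1) by at most a constant factor. For the kernel of $U^\circ(D_r)$, the four norms are thus bounded by constants times
$$
\sqrt{k_r},\qquad1,\qquad\varepsilon^{-1}\log K,\qquad\varepsilon^{-2}\log^2K .
$$
The first two bounds use $\mathbb E(\bar Y^2\mid X)\lesssim1$, and so carry no logarithm.

Apply (C.1) with $y=2L_r$ to every possible $D_r$, and use (C.2). With probability at least $1-C\sum_re^{-L_r}$,
$$
\max_{\phi\in\mathcal L}|U^\circ(H_\phi)|\lesssim\sum_r\frac{\sqrt{k_rL_r}}m+R\,K^{-\eta}(\log K)^2\varepsilon^2\lesssim\varepsilon^2 . \tag{C.5}
$$

Inserting (C.3)–(C.5) into $U(\hat\phi)\ge U(\phi^*)$ gives $(1-o(1))\Delta_{\hat\phi}^2\lesssim\varepsilon^2$. The exceptional probability is $O(Je^{-K^\gamma})$, which is at most $\varepsilon^2$ for large $K$. $\square$

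## D Lower bounds for data-dependent subspaces

**Lemma D.1.** There are constants $c_*,c_0,C_0>0$ and, for all large $m$, a distribution on $\{f\in\mathcal F:\|f\|_\infty\le C_0\rho_m\}$ with the following property. Let $f_0$ have this distribution. Let $V$ be any space of dimension at most $c_*\bar k_m$, computed from $m$ observations and independent randomization. Then, uniformly over such rules,
$$
\mathbb P\big(\operatorname{dist}(f_0,V)\ge c_0\rho_m\big)\to1 .
$$

*Proof.* **Step 1: construction.** Let $s=\gamma\beta'$ be the dimension of the inner function that defines $\beta'$. Put $N=\lfloor c'K_m^{1/\beta'}\rfloor$ for a small $c'>0$, and let $K$ be the smallest multiple of $4N$ with $K\ge K_m$. Then $K\asymp K_m$ and $N^s\asymp K^\gamma$.

Choose a smooth $\chi:\mathbb R^s\to[0,1]$, supported in $(0,1)^s$ and equal to one on $[1/4,3/4]^s$. Let $y$ denote the last $s$ coordinates of $x$. These exclude $x_1$, because $s<d$. For signs $\omega_i$, $i\in\{0,\dots,N-1\}^s$, put
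$$
u_\omega(y)=K^{-1}\sum_i\omega_i\,\chi(Ny-i).
$$
Its $\beta'$-Hölder norm is $O(N^{\beta'}/K)$, which is at most $M$ if $c'$ is small.

Choose a smooth $\psi$ supported in $(0,1)^t$ with $\int\psi^2=1$. For $j\in\{K/4,\dots,3K/4-1\}\times\{0,\dots,K-1\}^{t-1}$, put
$$
\psi_{\omega,j}(x)=K^{t/2}\,\psi\big(K(x_1+u_\omega(y),x_2,\dots,x_t)-j\big).
$$
There are $p=K^t/2$ such functions. For fixed $\omega$ their supports are disjoint, and integrating first over $x_1$ shows that they are orthonormal. Let $\Psi_\omega:\mathbb R^p\to L^2$ be the corresponding isometry.

We take independent uniform signs $\omega$ and $\xi\in\{-1,1\}^p$, and set
$$
f_0=\nu\,\Psi_\omega\xi,\qquad\nu=c_1K^{-\beta-t/2}.
$$
The outer function has $\beta$-Hölder norm $O(c_1)$. Taking all other inner functions to be zero, we see that $f_0\in\mathcal F$ for small $c_1$. Moreover $\|f_0\|_\infty\lesssim c_1K^{-\beta}$.

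**Step 2: a fixed subspace.** Let $\Psi_+$ and $\Psi_-$ correspond to $\omega\equiv1$ and $\omega\equiv-1$. With $E_i=\{x:Ny-i\in[0,1)^s\}$, we have
$$
\Psi_\omega=\bar\Psi+\sum_i\omega_i\Gamma_i,\qquad\bar\Psi=\tfrac12(\Psi_++\Psi_-),\qquad\Gamma_i=\tfrac12\mathbf 1_{E_i}(\Psi_+-\Psi_-).
$$
The ranges of the $\Gamma_i$ are mutually orthogonal. Writing $\|\cdot\|_{\rm HS}$ for the Hilbert–Schmidt norm, we claim that
$$
\|\Gamma_i\|_{\rm op}^2\le\frac1N,\qquad\|\Gamma_i\|_{\rm HS}^2\lesssim\frac p{N^s},\qquad\sum_i\|\Gamma_i\|_{\rm HS}^2\ge2^{-s-1}p . \tag{D.1}
$$

For the first bound, $\int(\Psi_\pm w)^2dx_1$ depends only on $x_2,\dots,x_t$. In particular it does not depend on $x_d$, since $d>t$. The set $E_i$ confines $x_d$ to an interval of length $1/N$, so $\|\mathbf 1_{E_i}\Psi_\pm w\|_2^2\le|w|^2/N$.

The second bound follows from $\sum_j\psi_{\pm,j}^2\lesssim K^t$ and $\operatorname{vol}(E_i)=N^{-s}$.

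For the third, let $E$ be the set where $Ny-i\in[1/4,3/4]^s$ for some $i$. On $E$ we have $u_\pm=\pm1/K$, and hence $\psi_{+,j}\psi_{-,j}=0$. The function $\int\sum_j\psi_{\pm,j}^2\,dx_1$ is $1/K$-periodic in the remaining coordinates. As $4N$ divides $K$, the set $E$ consists of whole periods. Thus $\int_E\sum_j\psi_{\pm,j}^2=2^{-s}p$, which proves the claim.

Averaging $\|\Psi_\omega\|_{\rm HS}^2=p$ over $\omega$ gives $\|\bar\Psi\|_{\rm HS}^2\le(1-2^{-s-1})p$. Let $V$ be deterministic, with orthogonal projection $P_V$. Since $pN\asymp\bar k_m$, for small $c_*$ we obtain
$$
\mathbb E_\omega\|P_V\Psi_\omega\|_{\rm HS}^2
\le\|\bar\Psi\|_{\rm HS}^2+\operatorname{tr}\Big(P_V\sum_i\Gamma_i\Gamma_i^*\Big)
\le\|\bar\Psi\|_{\rm HS}^2+\frac{\dim V}N
\le(1-2^{-s-2})p .
$$

A convex $\ell$-Lipschitz function of independent $[-1,1]$-valued variables exceeds its mean by $z$ with probability at most $e^{-z^2/(8\ell^2)}$ [23, Theorem 6.10]. By (D.1), this applies to $\omega\mapsto\|P_V(\bar\Psi+\sum_i\omega_i\Gamma_i)\|_{\rm HS}$ with $\ell^2\lesssim p/N^s$. Therefore the event
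$$
\mathcal B=\big\{\|P_V\Psi_\omega\|_{\rm HS}^2>(1-2^{-s-3})p\big\}
$$
has probability at most $e^{-c_2N^s}$, where $c_2>0$ does not depend on $V$ or $c_1$.

**Step 3: a data-dependent subspace.** Let $\mathbb Q$ be the law under which $\omega$ is uniform and the data are generated, independently of $\omega$, with regression function zero. Under $\mathbb Q$ the space $V$ is independent of $\omega$, so $\mathbb Q(\mathcal B)\le e^{-c_2N^s}$.

Let $\mathcal R$ be the density, with respect to $\mathbb Q$, of the true joint law of $\omega$, the data and the randomization. Put $f=\nu\Psi_\omega\xi$ and $f'=\nu\Psi_\omega\xi'$, where $\xi'$ is an independent copy of $\xi$. Then
$$
\mathbb E_{\mathbb Q}\mathcal R^2=\mathbb E\Big(\int e^{ff'/\sigma^2}\,dx\Big)^m .
$$
Use $e^z\le1+z+z^2$ for $|z|\le1$, the identity $\int ff'=\nu^2\,\xi\cdot\xi'$, and $\cosh z\le e^{z^2/2}$. This gives
$$
\log\mathbb E_{\mathbb Q}\mathcal R^2\lesssim c_1^4\,mK^{-4\beta}+p\,m^2\nu^4
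\lesssim c_1^4\big(K^{t_*-2\beta}+K^{2t_*-t}\big)\lesssim c_1^4N^s .
$$
Here we used $m\le K^{2\beta+t_*}$, $t_*<2\beta$ and $2t_*-t=\gamma$.

Choose $c_1$ so small that $\log\mathbb E_{\mathbb Q}\mathcal R^2\le c_2N^s/2$. The Cauchy–Schwarz inequality then yields $\mathbb P(\mathcal B)\le e^{-c_2N^s/4}\to0$.

**Step 4: the coefficients remain unknown.** Condition on $\omega$, the data and the randomization. Because the $\psi_{\omega,j}$ have disjoint supports, the signs $\xi_j$ remain independent. Their conditional means are $\bar\xi_j=\tanh T_j$, where
$$
T_j=\frac\nu{\sigma^2}\sum_{i\le m}\psi_{\omega,j}(X_i)Y_i .
$$
Given $\omega$, $\xi$ and the design, $T_j\sim N(\xi_j\tau_j,\tau_j)$ with $\tau_j=\nu^2\sigma^{-2}\sum_i\psi_{\omega,j}(X_i)^2$. Since $\min(1,\tau_j+\tau_j^2)\le2\tau_j$, we obtain
$$
\mathbb E|\bar\xi|^2\le2p\,m\nu^2/\sigma^2 . \tag{D.2}
$$
This is $o(p)$, because $m\nu^2\le c_1^2K^{t_*-t}$.

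Now write $\operatorname{dist}(f_0,V)^2=\nu^2\,\xi^TQ\xi$, where $Q=I-\Psi_\omega^*P_V\Psi_\omega$ satisfies $0\le Q\le I$. The conditional mean of $\xi^TQ\xi$ is
$$
\bar\xi^TQ\bar\xi+\sum_j(1-\bar\xi_j^2)Q_{jj}\ge\operatorname{tr}Q-|\bar\xi|^2 . \tag{D.3}
$$
By the Efron–Stein inequality, its conditional variance is at most $4p\,\|Q-\operatorname{diag}Q\|_{\rm op}^2\le4p$. Outside $\mathcal B$ we have $\operatorname{tr}Q\ge2^{-s-3}p$. Hence, with probability tending to one,
$$
\operatorname{dist}(f_0,V)^2\ge2^{-s-4}p\,\nu^2\asymp\rho_m^2 .\qquad\square
$$

**Lemma D.2.** For all $m,k\ge1$ we have $W(m,k)\gtrsim\min(\varepsilon_m,k^{-\beta/t})$.

*Proof.* Repeat the construction above with $u_\omega=0$. This time let $K$ be the smallest multiple of four with $K\ge\max\{(4k)^{1/t},m^{1/(2\beta+t)}\}$. Then $p\ge2k$, so $\operatorname{tr}Q\ge p-k\ge p/2$ for every $V$ of dimension at most $k$. Also $m\nu^2\le c_1^2$. For small $c_1$, (D.2) and (D.3) give
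$$
\mathbb E\operatorname{dist}(f_0,V)^2\ge p\,\nu^2/4\asymp K^{-2\beta}\asymp\min(\varepsilon_m,k^{-\beta/t})^2 .\qquad\square
$$
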